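\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{{\Large\bf A short convergence proof for an inexact primal-dual method with correction step}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{4.6in}
{\bf Abstract.}\quad Fang, Hu and Chen showed that their inexact primal-dual method with correction step converges to a saddle point. We give a short, self-contained proof of this theorem under the same hypotheses. The error of the correction step is absorbed into a scalar weight on the squared distance. What remains is a telescoping inequality whose error term depends neither on the iterates nor on the comparison point. This one inequality gives the convergence of the iterates, and also the $O(1/N)$ ergodic estimate with an improved constant. The proof uses no exact proximal points, no subdifferential calculus and no nonlinear recursion lemma.
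\\ \ \\
{\bf Key Words.}\quad saddle point problem, primal-dual method, inexact proximal step, Lyapunov function, ergodic rate
\end{minipage}
\end{center}

\section{Introduction}

Let $X=\mathbb{R}^m$ and $Y=\mathbb{R}^n$, let $A\in\mathbb{R}^{n\times m}$, and let $f$ on $X$ and $g$ on $Y$ be proper, convex and lower semicontinuous. This paper concerns the problem
\begin{align}\label{prob}
\min_{x\in X}\max_{y\in Y}\ L(x,y)=f(x)+\langle Ax,y\rangle-g(y).
\end{align}
Put $\Omega=\dom f\times\dom g$. A saddle point is a pair $(x^*,y^*)\in\Omega$ with $L(x^*,y)\le L(x^*,y^*)\le L(x,y^*)$ for all $x$ and $y$. Equivalently, it is a pair in $X\times Y$ such that
\begin{align}\label{saddle}
L(x^*,y)-L(x,y^*)\le0\qquad\forall\,(x,y)\in\Omega.
\end{align}
Indeed, \eqref{saddle} forces $f(x^*)+g(y^*)<\infty$, and one may then take $x=x^*$ or $y=y^*$. When $g$ is the conjugate of $h$, \eqref{prob} is the primal-dual form of $\min_x f(x)+h(Ax)$, a standard model in imaging \cite{CP2011}.

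One family of methods for \eqref{prob} predicts the dual variable, updates the primal variable, and then corrects the prediction. Chen and Teboulle \cite{CT1994} introduced such a method for linear constraints. Its analysis was simplified in \cite{Bec2019,Ma2020} by identifying it with a proximal point method or a linearized augmented Lagrangian method. For general $g$, the same pattern occurs in the method of Xie \cite{Xie2017} and, with the variables exchanged, in the fixed point algorithm of Chen, Huang and Zhang \cite{CHZ2016}.

In practice the subproblems are often solved approximately. Inexact versions of the method of \cite{CP2011} were studied in \cite{JCWH2021,RC2020}, and \cite{LY2023} gives a short proof of an ergodic estimate for them on bounded domains. Building on \cite{RC2020,Xie2017}, Fang, Hu and Chen \cite{FHC2021} proposed a prediction-correction method with variable step sizes and errors in all three steps (Algorithm 1 below). Their main result \cite[Theorem 3.1]{FHC2021} is its convergence to a saddle point.

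The main difficulty is that the correction step is accurate only in function value. In \cite{FHC2021}, as in \cite{RC2020}, this produces an error multiplied by the unknown distance from the iterate to the comparison point. That distance is then bounded by the nonlinear recursion lemma of Schmidt, Le Roux and Bach \cite{SRB2011}. After nine lemmas, the limit is identified in \cite{FHC2021} by comparing the inexact steps with exact proximal maps and passing to a fixed point. We know of no other proof of the theorem. The later paper \cite{FLQC2024} treats a different method with a stronger error criterion, for which this difficulty does not arise.

In this paper we prevent the troublesome product from appearing. We test the correction step at a convex combination, and divide the squared distance by $s_k=s_0+\sqrt{\varepsilon_1}+\dots+\sqrt{\varepsilon_k}$, where the $\varepsilon_j$ are the dual tolerances. Adding one inequality for each step then gives a telescoping estimate with a purely additive error. It bounds the iterates, identifies their limit and yields the rates. The whole argument thus has the form of a proof for an exact method. In particular, we need not propagate errors through three nested proximal maps, or appeal to a theory of perturbed Fej\'er sequences such as \cite{CV2013}.

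The ingredients have precedents. The inequality in Lemma \ref{three}(ii), with its free parameter tuned inside a Lyapunov estimate, was used by Lin, Mairal and Harchaoui \cite{LMH2018} for accelerated minimization. Testing the prediction at the corrected point is the device of \cite{CT1994,Nem2004,CHZ2016}, and is also used in \cite{FHC2021}. Removing multiplicative errors by rescaling is familiar from Robbins and Siegmund \cite{RS1971}, and the final subsequence argument is the usual one for Fej\'er sequences. Our contribution is to combine them so that the rest of the earlier proof becomes unnecessary.

Section \ref{sec:pr} recalls the error criteria and proves one elementary lemma. Section \ref{sec:main} contains the algorithm, the convergence proof and the rates. Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pr}

For a symmetric matrix $D$ write $\|u\|_D^2=\langle u,Du\rangle$. Let $h$ be a proper convex function on a Euclidean space, let $D\succ0$, fix a point $w$, and put
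\begin{align*}
\Phi(u)=h(u)+\tfrac12\|u-w\|_D^2.
\end{align*}
Let $\varepsilon\ge0$. The next two definitions are those of \cite{FHC2021,RC2020}, with the step size included in $D$.

\begin{definition}
We write $p\approx_1^\varepsilon\argmin\Phi$ (a type-1 approximation) if
\begin{align*}
\Phi(p)\le\Phi(u)+\varepsilon\qquad\forall\,u.
\end{align*}
\end{definition}

\begin{definition}
We write $p\approx_2^\varepsilon\argmin\Phi$ (a type-2 approximation) if $D(w-p)\in\partial_\varepsilon h(p)$, that is,
\begin{align*}
h(u)\ge h(p)+\langle D(w-p),u-p\rangle-\varepsilon\qquad\forall\,u.
\end{align*}
\end{definition}

In both cases $p\in\dom h$. Both criteria give a three-point inequality.

\begin{lemma}\label{three}
Let $u\in\dom h$.
\begin{itemize}
\item[(i)] If $p\approx_2^\varepsilon\argmin\Phi$, then
\begin{align*}
2[h(p)-h(u)]\le\|u-w\|_D^2-\|p-w\|_D^2-\|u-p\|_D^2+2\varepsilon.
\end{align*}
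\item[(ii)] If $p\approx_1^\varepsilon\argmin\Phi$ and $0<t<1$, then
\begin{align*}
2[h(p)-h(u)]\le\|u-w\|_D^2-\|p-w\|_D^2-(1-t)\|u-p\|_D^2+\frac{2\varepsilon}{t}.
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) restates the definition, because
\begin{align*}
2\langle D(p-w),u-p\rangle=\|u-w\|_D^2-\|p-w\|_D^2-\|u-p\|_D^2.
\end{align*}
For (ii), the definition and the convexity of $h$ give
\begin{align*}
\Phi(p)-\varepsilon\le\Phi\big((1-t)p+tu\big)\le(1-t)\Phi(p)+t\Phi(u)-\tfrac12t(1-t)\|u-p\|_D^2.
\end{align*}
Rearrange and multiply by $2/t$.
\end{proof}

\section{Main results}\label{sec:main}

Throughout this section, $R,S\in\mathbb{R}^{n\times n}$ are symmetric positive definite and $A$ has full column rank. The step sizes $\{\tau_k\}$ and $\{\lambda_k\}$ are positive and nondecreasing, and the tolerances $\varepsilon_k,\delta_k$ are nonnegative. The matrices
\begin{align*}
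P_k=\frac{1}{\lambda_k}A^TRA,\qquad Q_k=\frac{1}{\tau_k}S
\end{align*}
are therefore positive definite and nonincreasing in $k$. We state the method of \cite{FHC2021} with each subproblem written as a minimization and its constant term omitted.

\begin{algorithm}[H]
\caption{The inexact primal-dual method of \cite{FHC2021}}
Choose $x^0\in X$ and $\bar y^0\in Y$. For $k=0,1,2,\dots$, find
\begin{align}
y^{k+1}&\approx_2^{\varepsilon_{k+1}/2}\argmin_{y\in Y}\big\{g(y)-\langle Ax^k,y\rangle+\tfrac12\|y-\bar y^k\|_{Q_k}^2\big\},\label{s1}\\
x^{k+1}&\approx_2^{\delta_{k+1}}\argmin_{x\in X}\big\{f(x)+\langle Ax,y^{k+1}\rangle+\tfrac12\|x-x^k\|_{P_k}^2\big\},\label{s2}\\
\bar y^{k+1}&\approx_1^{\varepsilon_{k+1}/2}\argmin_{y\in Y}\big\{g(y)-\langle Ax^{k+1},y\rangle+\tfrac12\|y-\bar y^k\|_{Q_k}^2\big\}.\label{s3}
\end{align}
\end{algorithm}

Denote the increments by
\begin{align*}
a^k=x^{k+1}-x^k,\qquad b^k=y^{k+1}-\bar y^{k+1},\qquad c^k=y^{k+1}-\bar y^k,
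\end{align*}
and define the residual
\begin{align*}
r_k=\|a^k\|_{P_k}^2+2\langle Aa^k,b^k\rangle+\|b^k\|_{Q_k}^2+\|c^k\|_{Q_k}^2.
\end{align*}
For any $\tau\ge\tau_k$ and $\lambda\ge\lambda_k$, completing the square gives
\begin{align}\label{square}
r_k\ge\frac1\lambda\|Aa^k\|_{R-\tau\lambda S^{-1}}^2+\frac1\tau\|b^k+\tau S^{-1}Aa^k\|_S^2+\frac1\tau\|c^k\|_S^2.
\end{align}

Now fix any $s_0>0$ and let $s_{k+1}=s_k+\sqrt{\varepsilon_{k+1}}$. These weights are used only in the analysis. For $z=(x,y)\in\Omega$ set
\begin{align*}
V_k(z)=\frac{\|x-x^k\|_{P_k}^2+\|y-\bar y^k\|_{Q_k}^2}{s_k},\qquad G_k(z)=L(x^{k+1},y)-L(x,y^{k+1}).
\end{align*}

\begin{lemma}\label{key}
Let $\eta_k=\sqrt{\varepsilon_{k+1}}+2(\varepsilon_{k+1}+\delta_{k+1})/s_0$. For all $z\in\Omega$ and $k\ge0$,
\begin{align}\label{descent}
V_{k+1}(z)+\frac{2G_k(z)+r_k}{s_k}\le V_k(z)+\eta_k.
\end{align}
\end{lemma}

\begin{proof}
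Apply Lemma \ref{three}(i) to \eqref{s1} with $u=\bar y^{k+1}$ and to \eqref{s2} with $u=x$. Apply Lemma \ref{three}(ii) to \eqref{s3} with $u=y$ and $t=\sqrt{\varepsilon_{k+1}}/s_{k+1}$, so that $1-t=s_k/s_{k+1}$; if $\varepsilon_{k+1}=0$, let $t\downarrow0$ instead. We obtain
\begin{align*}
&2\big[g(y^{k+1})-g(\bar y^{k+1})-\langle Ax^k,b^k\rangle\big]\\
&\quad\le\|\bar y^{k+1}-\bar y^k\|_{Q_k}^2-\|c^k\|_{Q_k}^2-\|b^k\|_{Q_k}^2+\varepsilon_{k+1},\\[4pt]
&2\big[f(x^{k+1})-f(x)+\langle A(x^{k+1}-x),y^{k+1}\rangle\big]\\
&\quad\le\|x-x^k\|_{P_k}^2-\|a^k\|_{P_k}^2-\|x-x^{k+1}\|_{P_k}^2+2\delta_{k+1},\\[4pt]
&2\big[g(\bar y^{k+1})-g(y)-\langle Ax^{k+1},\bar y^{k+1}-y\rangle\big]\\
&\quad\le\|y-\bar y^k\|_{Q_k}^2-\|\bar y^{k+1}-\bar y^k\|_{Q_k}^2-\frac{s_k}{s_{k+1}}\|y-\bar y^{k+1}\|_{Q_k}^2+s_{k+1}\sqrt{\varepsilon_{k+1}}.
\end{align*}
The left sides add up to $2G_k(z)+2\langle Aa^k,b^k\rangle$. The three error terms add up to $s_k\sqrt{\varepsilon_{k+1}}+2(\varepsilon_{k+1}+\delta_{k+1})\le s_k\eta_k$. Hence
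\begin{align*}
\|x-x^{k+1}\|_{P_k}^2+\frac{s_k}{s_{k+1}}\|y-\bar y^{k+1}\|_{Q_k}^2+2G_k(z)+r_k\le s_kV_k(z)+s_k\eta_k.
\end{align*}
Since $s_k\le s_{k+1}$, $P_k\succeq P_{k+1}$ and $Q_k\succeq Q_{k+1}$, the sum of the first two terms is at least $s_kV_{k+1}(z)$. Divide by $s_k$.
\end{proof}

We can now prove the main theorem of \cite{FHC2021}. Write
\begin{align*}
\widehat x^N=\frac1N\sum_{k=1}^Nx^k,\qquad\widehat y^N=\frac1N\sum_{k=1}^Ny^k.
\end{align*}

\begin{theorem}\label{main}
Suppose that \eqref{prob} has a saddle point, that $\tau_k\le\bar\tau$ and $\lambda_k\le\bar\lambda$ with $R-\bar\tau\bar\lambda S^{-1}\succ0$, and that
\begin{align}\label{summable}
\sum_{k\ge1}\sqrt{\varepsilon_k}<\infty,\qquad\sum_{k\ge1}\delta_k<\infty.
\end{align}
Then $(x^k,y^k)$, $(x^k,\bar y^k)$ and $(\widehat x^N,\widehat y^N)$ converge to one and the same saddle point of \eqref{prob}. In particular, every cluster point of the averages is a saddle point.
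\end{theorem}

\begin{proof}
By hypothesis $\sum_k\eta_k<\infty$, and $s_k,\tau_k,\lambda_k$ increase to finite limits. So the matrices $P_k/s_k$ and $Q_k/s_k$ that define $V_k$ decrease to positive definite limits. Also $r_k\ge0$, by \eqref{square} with $(\tau,\lambda)=(\bar\tau,\bar\lambda)$. For any saddle point $z^*$ we have $G_k(z^*)\ge0$, so summing \eqref{descent} gives
\begin{align}\label{tail}
V_N(z^*)+\sum_{k=j}^{N-1}\frac{r_k}{s_k}\le V_j(z^*)+\sum_{k=j}^\infty\eta_k\qquad(N>j\ge0).
\end{align}
Taking $j=0$ shows that $(x^k,\bar y^k)$ is bounded and that $r_k\to0$. As $A$ is injective, \eqref{square} then gives $a^k,b^k,c^k\to0$.

Choose a subsequence $(x^{k_i},\bar y^{k_i})\to\widehat z=(\widehat x,\widehat y)$. Then $x^{k_i+1}\to\widehat x$, and both $y^{k_i+1}$ and $\bar y^{k_i+1}$ tend to $\widehat y$. Thus, for each $z=(x,y)\in\Omega$, the sequences $V_{k_i}(z)$ and $V_{k_i+1}(z)$ have the same finite limit. By lower semicontinuity and \eqref{descent},
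\begin{align*}
L(\widehat x,y)-L(x,\widehat y)\le\liminf_{i\to\infty}G_{k_i}(z)\le0.
\end{align*}
By \eqref{saddle}, $\widehat z$ is a saddle point.

We may therefore take $z^*=\widehat z$ and $j=k_i$ in \eqref{tail}. The right side tends to $0$ as $i\to\infty$, so $V_N(\widehat z)\to0$, that is, $(x^N,\bar y^N)\to\widehat z$. Finally $y^{k+1}=\bar y^k+c^k\to\widehat y$, and the averages of a convergent sequence have the same limit.
\end{proof}

\begin{remark}\rm
The hypotheses are those of \cite[Theorem 3.1]{FHC2021}. Summability is expressed there through the partial sums
\begin{align*}
A_N=\tau_N\sum_{k=0}^{N-1}\sqrt{\varepsilon_{k+1}/\tau_k},\qquad B_N=\tau_N\sum_{k=0}^{N-1}(2\varepsilon_{k+1}+\delta_{k+1}).
\end{align*}
Since $\tau_0\le\tau_k\le\bar\tau$, these are bounded exactly when \eqref{summable} holds. The existence of a saddle point is tacit in \cite{FHC2021}, whose proof uses one from its first line. It cannot be omitted: for $A=1$, $g(y)=-y$ and $f$ the indicator function of $\{0\}$, there is no saddle point to converge to.
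\end{remark}

The rates also follow from Lemma \ref{key}, and they do not require \eqref{summable}.

\begin{theorem}\label{rate}
Suppose that $R-\tau_k\lambda_kS^{-1}\succeq0$ for all $k$, and let $z^*=(x^*,y^*)$ be a saddle point of \eqref{prob}. Put
\begin{align*}
E_N=\sum_{k=1}^N\sqrt{\varepsilon_k},\qquad C_N=\|x^*-x^0\|_{P_0}^2+\|y^*-\bar y^0\|_{Q_0}^2+2\sum_{k=1}^N(\varepsilon_k+\delta_k).
\end{align*}
Then, for every $N\ge1$,
\begin{align}\label{ergodic}
L(\widehat x^N,y^*)-L(x^*,\widehat y^N)\le\frac{(\sqrt{C_N}+E_N)^2}{2N}.
\end{align}
In particular, if $\varepsilon_k$ and $\delta_k$ are $O(k^{-2\alpha-1})$ with $\alpha>0$, then
\begin{align*}
L(\widehat x^N,y^*)-L(x^*,\widehat y^N)=
\begin{cases}
O(1/N),&\alpha>1/2,\\
O(\ln^2N/N),&\alpha=1/2,\\
O(N^{-2\alpha}),&0<\alpha<1/2.
\end{cases}
\end{align*}
\end{theorem}

\begin{proof}
Here $r_k\ge0$ by \eqref{square} with $(\tau,\lambda)=(\tau_k,\lambda_k)$, and $G_k(z^*)\ge0$. Jensen's inequality and the sum of \eqref{descent} give
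\begin{align*}
2N\big[L(\widehat x^N,y^*)-L(x^*,\widehat y^N)\big]\le s_N\sum_{k=0}^{N-1}\frac{2G_k(z^*)}{s_k}\le(s_0+E_N)\Big(\frac{C_N}{s_0}+E_N\Big).
\end{align*}
The iterates do not depend on $s_0$, so letting $s_0\downarrow\sqrt{C_N}$ proves \eqref{ergodic}. Under the decay assumption $C_N$ is bounded, while $E_N$ is $O(1)$, $O(\ln N)$ or $O(N^{1/2-\alpha})$ in the three cases.
\end{proof}

\begin{remark}\rm
Theorem \ref{rate} contains Lemma 3.4 and Theorem 3.2 of \cite{FHC2021}. The bound in that lemma is
\begin{align*}
\frac1{2N}\Big(\|x^*-x^0\|_{P_0}+\|y^*-\bar y^0\|_{Q_0}+\sqrt{2B_N/\tau_N}+2A_N/\sqrt{\tau_N}\Big)^2.
\end{align*}
The first three terms in the bracket add up to at least $\sqrt{C_N}$, and the fourth is at least $2E_N$.
\end{remark}

\begin{remark}\rm
One might hope to shorten the proof further by viewing the exact update as a proximal point step in a suitable metric, as \cite{Bec2019} does for linear constraints. For general $g$, however, the map $(x^k,\bar y^k)\mapsto(x^{k+1},\bar y^{k+1})$ need not be nonexpansive in any norm. Take $m=n=1$, $A=R=S=\tau_k=1$, $\lambda_k=\frac12$, $f(x)=-x$, and let $g$ be the indicator function of $[0,\infty)$. Then $(0,1)$ is a saddle point, and Theorem \ref{main} applies with zero tolerances. On the open strip $-\frac12<x+\bar y<0$ the update is
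\begin{align*}
(x,\bar y)\mapsto\big(x+\tfrac12,\ x+\bar y+\tfrac12\big).
\end{align*}
Its linear part has unbounded powers, so its operator norm exceeds $1$ for every norm on $\mathbb{R}^2$.
\end{remark}

\section{Conclusions}\label{sec:con}

We have derived the convergence theorem and the ergodic rates of \cite{FHC2021} from the single inequality \eqref{descent}, which is a sum of three elementary three-point inequalities. Once the squared distance is divided by $s_k$, the inexact correction step contributes only a summable constant, and the argument proceeds as for an exact method. The algorithm itself is unchanged, and we refer to \cite{FHC2021} for numerical experiments on image deblurring.

\end{document}
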